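# HOW MANY GRADIENTS DOES DP "LOCAL" SGD NEED – LOWER BOUNDS FOR PRIVATE CONVEX OPTIMIZATION UNDER VALUE SIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially-Private Local SGD (DP-LSGD) spends extra per-sample gradient steps to save privacy budget. We ask how much of this computation can be avoided in the setting of its convex analysis. The losses are convex and $\beta$-smooth on $\mathbb R^d$, each is within $\gamma$ of their average, and a minimizer lies within distance $D$. Let $\kappa=\beta D^2/\gamma$ with $d^{\Omega(1)}\le\kappa\le d$. For excess loss of order $\gamma\log\kappa$, constant $\epsilon$ and small inverse-polynomial $\delta$, we prove:

a). Every local-update method with a private transcript and polynomially many phases needs $\tilde\Omega(\sqrt{\kappa d})$ gradient evaluations. An accelerated variant of DP-LSGD attains this with $\tilde O(\sqrt d)$ samples and $O(\log\kappa)$ compositions.

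b). Every private algorithm, even one that protects only its final output, needs $\tilde\Omega(\kappa^{1/3}\sqrt d)$ evaluations. At $\kappa=d$ this is $\tilde\Omega(d^{5/6})$, although the private sample complexity and the non-private gradient complexity are both $\tilde O(\sqrt d)$.

c). If the losses are also $G$-Lipschitz and $H=GD/\gamma\ge d^{\Omega(1)}$ satisfies $H^3\le\kappa\le H\sqrt d$, the optimal cost over all private algorithms is $\tilde\Theta(H\sqrt d)$.

## 1 INTRODUCTION

A private optimizer consumes samples, privacy compositions and gradient evaluations. DP-SGD (Abadi et al., 2016) computes one gradient for each selected sample before releasing a noisy aggregate. Anonymous (n.d.) proposes *DP-LSGD*, in which each selected sample first takes $K$ gradient steps on its own loss. Their convex analysis assumes that every loss is uniformly within $\gamma$ of the empirical loss. In their regime of interest it targets an $\tilde O(\gamma)$ neighborhood of the optimum, plus a noise term. They argue that local steps reach it with less composition, and they list the $K$-fold increase in gradient computation as a limitation.

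One might expect a better algorithm to remove this cost. Under value similarity, minimizing a single loss already gives error $O(\gamma)$. An algorithm could pay for optimization once, on one sample, and then make the answer private with a few gradients from each of the others. The costs of optimization and privacy would add. We show that this is impossible, and that for local-update methods the two costs multiply. Two obstacles stand in the way.

**Private and Adaptive Query Points**: Local iterates depend on the sample that produces them and are never released. A general algorithm can also move information from one sample to another without adding noise. We therefore cannot argue that noise prevents the optimizer from learning where to query.

**Small Sample Complexity**: Fingerprinting arguments normally count samples. Here $\tilde O(\sqrt d)$ samples suffice, so we need an argument that charges each gradient evaluation separately.

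Our contributions, in the parameter regime of the abstract, are as follows.

**Contribution 1: A Tight Bound for Local Updates.** A method with $T$ phases, sampling rate $q$ and $K$ local steps needs $nqTK=\tilde\Omega(\sqrt{\kappa d})$ (Theorem 1). This holds for every step size, clipping rule and aggregation rule.

**Contribution 2: A Bound for All Private Algorithms.** With no restriction on the queries, $\tilde\Omega(\sqrt d\min\{H,\kappa^{1/3}\})$ evaluations are necessary (Theorem 2). To our knowledge, this is the first gradient lower bound for unrestricted private convex optimizers that polynomially exceeds both the private sample complexity and the non-private gradient complexity.

**Contribution 3: What Local Steps Buy.** With $O(\sqrt\kappa)$ local steps per phase, $\tilde O(\sqrt d)$ samples suffice (Theorem 3). Any private algorithm that evaluates each loss only polylogarithmically many times needs $\tilde\Omega(\sqrt{\kappa d})$ samples.

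### 1.1 Related Works

**Gradient Complexity under Privacy**: The closest work is Menart & Nikolov (2025). For smooth losses with $G=D=1$ and error $\alpha$, they show that every private optimizer needs $\tilde\Omega(\sqrt d/\alpha+\min\{\alpha^{-2},n\})$ evaluations. The first term is the number of samples already needed for that accuracy (Bassily et al., 2014), so the bound does not force more than one pass. Our $H\sqrt d$ bound has the same form, but holds on a subclass where $\tilde O(\sqrt d)$ samples suffice.

They also prove a larger bound for non-smooth losses accessed through private messages about minibatches. The queries in each minibatch must be non-adaptive, which excludes local steps. Outside optimization, Blocki et al. (2025) separate private from non-private query complexity for a secret-shared version of one-way marginals.

**Lower Bounds for Local Updates**: Arjevani & Shamir (2015) and Patel et al. (2024) bound communication rounds without privacy. Dagan & Feldman (2020) treat non-interactive local privacy. These results do not bound total computation under central privacy.

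**Techniques**: We use fingerprinting (Bun et al., 2014; Dwork et al., 2015) in its score form (Cai et al., 2023). Our loss is a maximum with offsets, after Nemirovski (1994), smoothed as in Nesterov (2005). The paired copies follow Steinke & Zakynthinou (2020). Lemma 4 is related to a decision-tree inequality of O'Donnell & Servedio (2007), and Lemma 5 to the exponential shifts of Miller et al. (2013). The upper bounds adapt sample-and-aggregate (Nissim et al., 2007) and the localization method of Feldman et al. (2020).

## 2 PRELIMINARIES

Let $\mathcal L$ be the set of convex, $\beta$-smooth, $G$-Lipschitz functions on $\mathbb R^d$, where $G=\infty$ is allowed. A dataset is $(f_1,\dots,f_n)\in\mathcal L^n$, and $F=\frac1n\sum_if_i$. An algorithm accesses it only through queries $(i,w)$, which return $f_i(w)$ and $\nabla f_i(w)$. Its *cost* $N$ is the worst-case expected number of queries over $\mathcal L^n$. We write $\mathcal{CP}(v,b)=v\cdot\min\{1,b/\|v\|\}$ for clipping, and

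$$\kappa=\beta D^2/\gamma,\qquad H=GD/\gamma .$$

The letter $c$ denotes positive universal constants.

**Assumption 1** (Value Similarity). *$F$ has a minimizer $w^*$ with $\|w^*\|\le D$, and $|f_i(w)-F(w)|\le\gamma$ for all $i$ and all $w\in\mathbb R^d$.*

**Definition 1** (Accuracy). *For $A\ge1$, an algorithm is $A$-accurate if, on every dataset satisfying Assumption 1, its output satisfies $F(\hat w)-F(w^*)\le A\gamma$ with probability at least $2/3$.*

**Definition 2** (Differential Privacy). *A release $\Pi$ is $(\epsilon,\delta)$-DP if $\mathbb P_X(\Pi\in O)\le e^\epsilon\,\mathbb P_{X'}(\Pi\in O)+\delta$ for all events $O$ and all $X,X'\in\mathcal L^n$ that differ in one loss.*

Privacy under addition and removal implies Definition 2 with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

**Definition 3** (Local-Update Method). *A $(T,q,K)$-local method releases a transcript $\Pi$ containing $\hat w$, and its queries have the following form.*

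- *For each $i\le n$ and $t\le T$ there is a **session**. This is a list of at most $K$ points, each a fixed function of $\Pi$ and of the answers of $f_i$ at earlier points of the list.*
- *Each session has a secret coin $B_{it}$. On every dataset, this coin is Bernoulli$(q)$ and independent of that session's list.*
- *The queries made to $f_i$ are the points of the sessions with $B_{it}=1$.*

DP-LSGD is such a method. Its session $(i,t)$ is the local trajectory started at the released iterate $\bar w^{(t-1)}$, and $B_{it}$ is the sampling coin. The definition permits any deterministic local solver and any way of storing or aggregating the answers. Full-participation methods with per-sample state, such as control variates, are covered by merging all phases into one session.

We use the following known facts.

**Lemma 1.**

*(i) (Bun & Steinke, 2016) Consider $T$ adaptively composed Gaussian mechanisms, each with $l_2$-sensitivity at most $a$ times its noise standard deviation. The composition is $(Ta^2/2+a\sqrt{2T\ln(1/\delta)},\,\delta)$-DP.*

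*(ii) (Beck & Teboulle, 2009) Run $K$ steps of FISTA on a convex $\beta$-smooth function over a ball of radius $\rho$, starting at its center. This uses $K$ gradients and returns a point of the ball whose value is within $2\beta\rho^2/K^2$ of the minimum over the ball.*

*(iii) (Hardt et al., 2016) For convex $\beta$-smooth $f$ and $\eta\le2/\beta$, the map $w\mapsto w-\eta\nabla f(w)$ is nonexpansive.*

*(iv) If $Z\sim\mathcal N(0,I_p)$ and $t\ge0$, then $\mathbb P(\|Z\|>\sqrt p+t)\le e^{-t^2/2}$.*

## 3 GRADIENT COST OF DP-(L)SGD AND BEYOND

### 3.1 Cost of Local-Update Methods

**Theorem 1** (Local-Update Methods). *Consider an $A$-accurate $(T,q,K)$-local method whose transcript is $(\epsilon,\delta)$-DP with $\delta\le\min\{1/(10^4An),\,1/d\}$. Let*

$$L=\epsilon+\ln(10^4AndT),\qquad M=\min\{H/A,\ \sqrt\kappa/A,\ \sqrt d\}.$$

*If $M\ge500\sqrt L$, then*

$$nqTK\ \ge\ c\,e^{-\epsilon/2}\,\frac{M\sqrt d}{A\,L^{3/2}} .$$

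The proof is in Appendices A–D. It has three steps.

i). We split $w$ into $m\approx M^2/L$ blocks. Each sample holds a noisy copy of a hidden center in every block. Its loss is a smoothed maximum of the distances to these copies, with independent exponential offsets. An accurate output must locate all $m$ centers.

ii). An answer depends only on blocks near the maximum. The offsets ensure that $K$ adaptive queries reach $O(K^2)$ blocks of a sample in expectation. This holds even if the centers are known, so a warm start from other samples does not help.

iii). Accuracy forces a total normalized correlation of $\tilde\Omega(\sqrt{md}/A)$ between the output and the noise in the data. Unreached blocks contribute nothing. Privacy limits a session to about the square root of the number of blocks it reaches, which is $\tilde O(K)$.

For $G=\infty$, $\kappa\le d$ and polylogarithmic $A$, Theorem 1 says that the expected batch size, the number of compositions and the number of local steps have product $\tilde\Omega(\sqrt{\kappa d})$. The hard instances also satisfy the bounded-variance assumption of Anonymous (n.d.), with $\tau\le\min\{G^2,\beta\gamma\}$.

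### 3.2 Cost of Arbitrary Private Algorithms

**Theorem 2** (All Private Algorithms). *Consider an $A$-accurate algorithm whose output is $(\epsilon,\delta)$-DP with $\delta\le1/(10^4An)$. Let*

$$L=\epsilon+\ln(10^4And),\qquad M=\min\{H/A,\ (\kappa/A^2)^{1/3},\ \sqrt d\}.$$

*If $M\ge500\sqrt L$, then*

$$N\ \ge\ c\,\frac{M\sqrt d}{A\,L}.$$

*If the algorithm never queries a loss more than $K$ times, the same statement holds with $M=\min\{H/A,\ \sqrt{\kappa/K}/A,\ \sqrt d\}$.*

The proof is in Appendix E. A general algorithm can keep secret which blocks it reaches, so the square root in step iii) is no longer available. We compensate by spreading the offsets, so that each of the first $\lfloor M\rfloor$ queries to a sample reaches $O(1)$ new blocks on average. This costs a factor $M$ in smoothness and gives the exponent $1/3$.

## 4 MATCHING UPPER BOUNDS

In this section let $\kappa\ge4$, $\epsilon\le1$ and $\delta\le1/e$. Define

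$$T=\lceil\tfrac12\log_2\kappa\rceil,\quad \rho_t=2^{-t}D,\quad \Gamma=\sqrt d+\sqrt{2\ln(3T)},\quad \Lambda=2\Gamma\sqrt{T\ln(1/\delta)}/\epsilon .$$

Thus $\Lambda=\tilde O(\sqrt d/\epsilon)$.

**Algorithm 1** Private Phases with Shrinking Radius

1. Set $\bar w^{(0)}=0$.
2. For $t=1,\dots,T$, compute $u^{(t)}$ by the chosen option and release $\bar w^{(t)}=u^{(t)}+\mathcal N(0,(\rho_t/\Gamma)^2I)$.
   - **Local steps.** Each of the first $\lceil4\Lambda\rceil$ samples runs $K=\lceil\sqrt{2\kappa}\rceil$ steps of FISTA on its own loss, over the ball of radius $\rho_{t-1}$ around $\bar w^{(t-1)}$. Let $u^{(t)}$ be the average result.
   - **One pass.** Set $\eta_t=\min\{2/\beta,\ \gamma/G^2,\ \rho_t/(2G\Lambda)\}$. From $\bar w^{(t-1)}$, take one gradient step of size $\eta_t$ on each of the next $n_t=\lceil\rho_{t-1}^2/(\eta_t\gamma)\rceil$ unused samples, in order. Let $u^{(t)}$ be the average of the query points.
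3. Output $\bar w^{(T)}$.

**Theorem 3.** *Given enough samples, both options are $(\epsilon,\delta)$-DP and $A_0$-accurate, where $A_0=6T+1$. The first is a $(T,1,K)$-local method using $\lceil4\Lambda\rceil$ samples and $\tilde O(\sqrt{\kappa d}/\epsilon)$ queries. The second, for $G<\infty$, uses $O(\kappa+H^2+H\Lambda)$ samples and one query per sample.*

The proof is in Appendix F. Substitution into Theorems 1–3 gives the following.

**Corollary 1.** *Fix constants $\epsilon\in(0,1]$ and $C\ge2$. Let $\delta=d^{-C}$, $A=A_0$ and $d^{\Omega(1)}\le\kappa\le d$, and allow any sample size $n\le1/(10^4A\delta)$. As $d\to\infty$:*

*a). For $G=\infty$, the least value of $nqTK$ over private accurate local methods with polynomially many phases is $\tilde\Theta(\sqrt{\kappa d})$.*

*b). For $G=\infty$, every private accurate algorithm has cost $\tilde\Omega(\kappa^{1/3}\sqrt d)$. If it queries each loss at most polylogarithmically many times, it needs $\tilde\Omega(\sqrt{\kappa d})$ samples.*

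*c). If $H\ge d^{\Omega(1)}$ and $H^3\le\kappa\le H\sqrt d$, the least cost of a private accurate algorithm is $\tilde\Theta(H\sqrt d)$.*

In case c), local steps reduce the number of samples to $\tilde O(\sqrt d)$, but no algorithm uses substantially fewer gradients than the one-pass option. Without privacy, $O(\sqrt\kappa)$ steps of FISTA on $f_1$ alone give error $3\gamma$. Table 1 shows the resulting separation.

| Algorithms | Samples | Gradient evaluations |
|---|---|---|
| Non-private | $1$ suffices | $O(\sqrt d)$ |
| All private | $\tilde O(\sqrt d)$ suffice | $\tilde\Omega(d^{5/6})$ |
| Private local-update | $\tilde O(\sqrt d)$ suffice | $\tilde\Theta(d)$ |
| Private, polylog queries per loss | $\tilde\Omega(d)$ needed | $\tilde\Omega(d)$ |

Table 1: The setting of Corollary 1 with $\kappa=d$ and $G=\infty$.

## 5 CONCLUSION AND PROSPECTS

In the regime of Corollary 1, the gradient cost of private local-update methods is, up to logarithms, the product of an optimization factor $\sqrt\kappa$ and a privacy factor $\sqrt d$. A polynomial overhead remains even when all intermediate computation is hidden.

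**Potential Limitations and Improvements**: For unrestricted algorithms with $G=\infty$, we leave the exponent of $\kappa$ between $1/3$ and $1/2$. Our upper bounds reach error $O(\gamma\log\kappa)$ rather than $O(\gamma)$, and tightness is claimed only for constant $\epsilon$. The matching local method is accelerated, and we do not claim that unmodified DP-LSGD attains the bound.

## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

Anonymous. Why DP "local" SGD – faster convergence in less composition with clipping bias reduction. Manuscript under review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

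J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2025.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

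M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

G. Miller, R. Peng, and S. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Computing*, 2007.

K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

## A THE HARD INSTANCE

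Appendices A–C serve both lower bounds, with $T=1$ for Theorem 2. We are given $M\ge500\sqrt L$ and an integer $R\ge1$ such that

$$M\le\min\{H/A,\sqrt d\},\qquad M^2R\le\kappa/A^2. \tag{1}$$

Set

$$m=\Big\lfloor\frac{M^2}{10^5L}\Big\rfloor,\quad p=\Big\lfloor\frac dm\Big\rfloor,\quad g=\frac{27A\gamma\sqrt m}{D},\quad r=\frac{\gamma}{7g},\quad b=21Ar,\quad h=\frac{2g}{\beta},\quad s=Rh .$$

Then $m\ge2$, $p\ge\max\{2L,d/(2m)\}$ and $g\le G$. Also $sL/r=10206A^2mRL/\kappa\le1$, so

$$h\le sL\le r. \tag{2}$$

### A.1 A Smoothed Maximum

For $a\in\mathbb R^m$, let

$$\operatorname{smax}(a)=\max_{\pi}\Big\{\langle\pi,a\rangle-\frac h2\|\pi\|^2\Big\},$$

where $\pi$ ranges over the probability simplex. This value lies in $[\max_ja_j-h/2,\ \max_ja_j]$. The maximizer is the gradient of $\operatorname{smax}$ and is the Euclidean projection of $a/h$ onto the simplex. Explicitly, $\pi_j=(a_j-\lambda)_+/h$, where the *level* $\lambda$ is the unique solution of $\sum_j(a_j-\lambda)_+=h$. Let $\lambda^{-j}\le\lambda$ be the level after coordinate $j$ is deleted.

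**Lemma 2.** *If $a_j\le\lambda$, then $\lambda=\lambda^{-j}$ and $\pi_j=0$, and deleting coordinate $j$ changes neither the value nor the other weights. In all cases, $\pi_j\ge\min\{1,(a_j-\lambda^{-j})/(2h)\}$.*

*Proof.* If $a_j\le\lambda$, then $\lambda$ also solves the level equation with $j$ deleted, and all claims follow. Suppose $a_j>\lambda$ and $\pi_j<1$. Some $l\ne j$ has $a_l>\lambda$, so

$$h=\sum_{l\ne j}(a_l-\lambda^{-j})_+\ge(h-h\pi_j)+(\lambda-\lambda^{-j}).$$

Hence $a_j-\lambda^{-j}=h\pi_j+(\lambda-\lambda^{-j})\le2h\pi_j$. □

### A.2 The Random Dataset

Split the first $mp$ coordinates of $w$ into blocks $w_1,\dots,w_m\in\mathbb R^p$. The losses ignore the remaining coordinates. Draw independently:

- centers $\mu_j\sim\mathcal N(0,16b^2I/p)$;
- two noise vectors $z_{ij}^+,z_{ij}^-\sim\mathcal N(0,r^2I/p)$ and a uniform sign $\chi_{ij}$ for each $(i,j)$;
- exponential offsets $\xi_{ij}$ of mean $s$.

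Let $\omega_i$ collect the noise vectors, signs and offsets of sample $i$. The sign selects the noise that is used, $z_{ij}=z_{ij}^{\chi_{ij}}$. Define

$$\ell_{ij}^\pm(w)=\sqrt{\|w_j-\mu_j-z_{ij}^\pm\|^2+h^2}+\xi_{ij},\qquad f_i(w)=g\cdot\operatorname{smax}\big(\ell_{i1}^{\chi_{i1}}(w),\dots,\ell_{im}^{\chi_{im}}(w)\big).$$

**Lemma 3.** *Each $f_i$ belongs to $\mathcal L$, and still does if one block is deleted. With probability at least $0.99$, Assumption 1 holds and every $w$ with $F(w)-F(w^*)\le A\gamma$ satisfies $\|w_j-\mu_j\|<b$ for all $j$.*

*Proof.* The loss is a maximum of convex functions, so it is convex. Block $j$ of its gradient is $g\pi_jv_j$, where $v_j$ is the gradient of $\ell_{ij}^{\chi_{ij}}$. Since $\|v_j\|\le1$, the gradient has norm at most $g\le G$.

Each $v_j$ is $(1/h)$-Lipschitz in $w_j$. The blocks are disjoint, so the argument of $\operatorname{smax}$ is $1$-Lipschitz in $w$, and $\pi$ is $(1/h)$-Lipschitz in $w$. The gradient is therefore Lipschitz with constant $2g/h=\beta$.

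By Lemma 1(iv) and a union bound, with probability at least $1-3nme^{-L}\ge0.99$,

$$\|z_{ij}\|\le2r,\qquad \xi_{ij}\le sL,\qquad \|\mu_j\|\le8b\qquad\text{for all }i,j .$$

Let $\Phi(w)=g\max_j\|w_j-\mu_j\|$. On this event, (2) gives $-3gr\le f_i-\Phi\le4gr$ everywhere, and the same holds for $F$. Since $7gr=\gamma$, we obtain $|f_i-F|\le\gamma$ and

$$\Phi(w)\le F(w)-F(\mu)+\gamma .$$

Thus $F$ attains its minimum. Every point with excess loss at most $A\gamma$ has $\|w_j-\mu_j\|\le2A\gamma/g<b$. In particular, a minimizer with unused coordinates set to zero has norm at most $9b\sqrt m=D$. □

## B WHAT ADAPTIVE QUERIES REVEAL

Fix a sample $i$ and omit its index. A *procedure* is an adaptive rule that makes finitely many queries to $f$. It may use side information, including $\mu$, that is independent of $\omega$. The whole algorithm is a procedure, with the other samples and its own coins as side information.

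A query $w$ *touches* block $j$ if $\max\{\ell_j^+(w),\ell_j^-(w)\}$ is at least the level at $w$.

**Lemma 4** (Untouched Signs). *Let $S$ be the set of blocks touched by a procedure.*

*(i) Let $Y$ be a bounded function of the run and of the random variables other than the signs $\chi_1,\dots,\chi_m$. Then $\mathbb E[\chi_jY\mathbf 1(j\notin S)]=0$.*

*(ii) If $a_1,\dots,a_m\in[-1,1]$ do not depend on the signs, then for every $y>0$,*

$$\mathbb E\exp\Big(y\sum_{j\in S}\chi_ja_j-y^2|S|/2\Big)\le1 .$$

*Proof.* Fix everything except the signs. If a query does not touch $j$, then by Lemma 2, flipping $\chi_j$ leaves its level, its answer and its touched blocks unchanged. By induction over the queries, flipping a sign outside $S$ changes neither the run nor $S$.

The sign cube is therefore partitioned into subcubes. On each, the run, $S$ and the signs in $S$ are constant, while the other signs are uniform. This proves (i).

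The product $\prod_je^{y\chi_ja_j}/\cosh(ya_j)$ has mean $1$. Averaging it over each subcube removes the factors with $j\notin S$. Now (ii) follows from $\cosh(ya_j)\le e^{y^2/2}$. □

**Lemma 5** (Few Touched Blocks). *Suppose a procedure makes $k$ queries, where $k$ may be random. For an integer $K\ge1$, let $S$ be the set touched by its first $\min\{k,K\}$ queries. Then*

$$\mathbb E|S|\le16\max\{1,K/R\}\cdot\mathbb E\min\{k,K\}.$$

*Proof.* Fix $j$, and condition on the side information and on the variables of all other blocks. Run the procedure on the loss with block $j$ deleted. Let $w^1,w^2,\dots$ be its queries, up to the $K$-th, and let $\lambda^1,\lambda^2,\dots$ be their levels. These are now fixed. Put

$$t_l(z)=\lambda^l-\sqrt{\|w^l_j-\mu_j-z\|^2+h^2},\qquad t(z)=\min_lt_l(z),$$

where an empty minimum is $+\infty$. By Lemma 2, the true run agrees with the deleted run for as long as $\xi_j<t_l(z_j)$.

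Let $E_j$ be the event $\xi_j\ge t(z_j)$. If $\xi_j$ is below both $t(z_j^+)$ and $t(z_j^-)$, the runs agree and $j\notin S$. The used and unused noise vectors have the same law, so

$$\mathbb P(j\in S)\le2\,\mathbb P(E_j). \tag{3}$$

Set $\Delta=s/(2K)$. For every real $t$, the exponential law satisfies

$$\mathbb P(t\le\xi_j<t+\Delta)\le(\Delta/s)\,\mathbb P(\xi_j\ge t).$$

Condition on $z_j$ and sum over the at most $K$ thresholds. The probability that $\xi_j$ lies in some interval $[t_l(z_j),t_l(z_j)+\Delta)$ is then at most $\mathbb P(E_j)/2$.

Hence, with probability at least $\mathbb P(E_j)/2$, there is a first $l$ with $\xi_j\ge t_l(z_j)$, and it satisfies $\xi_j\ge t_l(z_j)+\Delta$. The true run makes the query $w^l$. At that query, Lemma 2 gives

$$\pi_j\ge\min\{1,\Delta/(2h)\}=\min\{1,R/(4K)\}.$$

Call a block with such a weight *heavy*. By (3), $\mathbb P(j\in S)$ is at most four times the probability that $j$ is heavy at one of the first $K$ queries. The weights sum to $1$, so each query has at most $\max\{1,4K/R\}$ heavy blocks. Remove the conditioning and sum over $j$. □

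## C ACCURACY FORCES CORRELATION

Let $\Pi$ be the private release, which is just $\hat w$ in Theorem 2. For a given $i$, let $\Pi'$ be the release when $\omega_i$ is replaced by an independent copy. Then $(\Pi',\mu)$ is independent of $\omega_i$.

Suppose $0\le Y(\Pi,\mu,\omega_i)\le\bar Y(\omega_i)$ for every value of $\Pi$. Conditioning on both datasets and integrating Definition 2 over the level sets of $Y$ gives

$$\mathbb E\,Y(\Pi,\mu,\omega_i)\le e^\epsilon\,\mathbb E\,Y(\Pi',\mu,\omega_i)+\delta\,\mathbb E\,\bar Y. \tag{4}$$

Set $\nu=2Te^{\epsilon-L}+\delta$ and $\theta=2br\sqrt{L/p}\le2br$. The hypotheses give $\nu\le3/(10^4An)$, and so

$$nb\nu\le r/100. \tag{5}$$

Define

$$e_j=\mathcal{CP}(\hat w_j-\mu_j,b),\quad \tilde a_{ij}=\langle e_j,z_{ij}^+-z_{ij}^-\rangle,\quad a_{ij}=\mathcal{CP}(\tilde a_{ij}/\theta,1),\quad W_i=\sum_j\chi_{ij}a_{ij}.$$

**Lemma 6.** *For an $A$-accurate private algorithm as above,*

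$$\sum_{i=1}^n(\mathbb EW_i-m\nu)\ \ge\ \frac1{400A}\sqrt{\frac{md}L}\ \ge\ c\,\frac{M\sqrt d}{AL}.$$

*Proof.* Condition on all the points $\mu_j+z_{ij}$, the offsets and the algorithm's coins. This fixes $\hat w$. The conditional law of $\mu_j$ is Gaussian, and its log-density has gradient

$$\frac p{r^2}\sum_iz_{ij}-\frac p{16b^2}\mu_j .$$

As a function of $\mu_j$, the vector $e_j$ is bounded and Lipschitz. Its negative divergence equals $p$ when $\|\hat w_j-\mu_j\|<b$, and is nonnegative almost everywhere else. By Lemma 3 and accuracy, $\|\hat w_j-\mu_j\|<b$ has overall probability at least $1/2$. Integrating by parts and then removing the conditioning yields

$$\frac p{r^2}\sum_i\mathbb E\langle e_j,z_{ij}\rangle-\frac p{16b^2}\mathbb E\langle e_j,\mu_j\rangle\ge\frac p2 .$$

Since $|\mathbb E\langle e_j,\mu_j\rangle|\le4b^2$, we get $\sum_i\mathbb E\langle e_j,z_{ij}\rangle\ge r^2/4$. The unused noise vector is centered and independent of $e_j$. Therefore

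$$\sum_{i,j}\mathbb E[\chi_{ij}\tilde a_{ij}]\ge mr^2/4. \tag{6}$$

We next bound the effect of clipping $\tilde a_{ij}$. With $\Pi'$ in place of $\Pi$, this variable is, given $e_j$, a centered Gaussian with standard deviation at most $br\sqrt{2/p}=\theta/\sqrt{2L}$. In that case $\mathbb E(|\tilde a_{ij}|-\theta)_+\le bre^{-L}$. Applying (4) with $\bar Y=b\|z_{ij}^+-z_{ij}^-\|$ shows that, for the true release,

$$\mathbb E(|\tilde a_{ij}|-\theta)_+\le2br\nu .$$

Together with (5) and (6), this gives

$$\theta\sum_i(\mathbb EW_i-m\nu)\ge mr^2/4-4nmbr\nu\ge mr^2/6 .$$

Divide by $\theta$, and use $b=21Ar$ and $p\ge d/(2m)$. The last inequality of the lemma uses $m\ge M^2/(2\cdot10^5L)$. □

## D PROOF OF THEOREM 1: COST OF LOCAL-UPDATE METHODS

Take $R=1$, so that (1) holds, and fix $i$. Let $S_t$ be the set of blocks touched by session $(i,t)$, whether or not it is executed. For $J\subseteq\{1,\dots,T\}$, put

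$$S_J=\bigcup_{t\in J}S_t,\qquad Z_J=\sum_{j\in S_J}\chi_{ij}a_{ij}.$$

These are functions of $(\Pi,\mu,\omega_i)$. Let $I=\{t:B_{it}=1\}$. The algorithm touches exactly $S_I$, so Lemma 4(i), applied to the whole algorithm, gives

$$\mathbb EW_i=\mathbb EZ_I .$$

**Size of the touched set.** With $\Pi'$ in place of $\Pi$, a session is a procedure with side information $(\Pi',\mu)$. By Lemma 5 it touches at most $16K^2$ blocks in expectation. By (4) and $\delta m\le1$, the true session satisfies $\mathbb E|S_t|\le17e^\epsilon K^2$. Given the data, each coin is Bernoulli$(q)$ and independent of its session. Hence

$$\mathbb E|S_I|\le17e^\epsilon qTK^2,\qquad \mathbb E|I|=qT .$$

**Correlation on the touched set.** Fix $y>0$. With $\Pi'$ in place of $\Pi$, running the sessions in a fixed set $J$ is a procedure, and the coefficients $a_{ij}$ do not depend on the signs of sample $i$. By Lemma 4(ii) and Markov's inequality,

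$$Z_J\le y|S_J|/2+L|J|/y \tag{7}$$

fails with probability at most $e^{-L|J|}$. It always holds for $J=\emptyset$. The sum of the failure probabilities over nonempty $J$ is at most $(1+e^{-L})^T-1\le2Te^{-L}$.

By (4), for the true release, (7) holds for all $J$ simultaneously with probability at least $1-\nu$. In particular it then holds for the secret set $I$. Since $Z_I\le m$ always,

$$\mathbb EW_i-m\nu\le\tfrac{17}2\,ye^\epsilon qTK^2+qTL/y .$$

For $y=\sqrt L/(3Ke^{\epsilon/2})$, the right side is at most $6e^{\epsilon/2}\sqrt L\,qTK$. Sum over $i$ and apply Lemma 6. □

## E PROOF OF THEOREM 2: COST OF ARBITRARY PRIVATE ALGORITHMS

Take $R=\lfloor M\rfloor$. Then (1) holds and $R\ge\sqrt{2Lm}$. Let $k_i$ be the number of queries to $f_i$.

**Samples with few queries.** Apply Lemma 4(i) with $Y=a_{ij}\mathbf 1(k_i\le R)$. It shows that untouched blocks contribute zero to $\mathbb E[W_i\mathbf 1(k_i\le R)]$. Each touched block contributes at most $1$. When $k_i\le R$, every touched block is touched within the first $R$ queries. Lemma 5 with $K=R$ gives

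$$\mathbb E[W_i\mathbf 1(k_i\le R)]\le16\,\mathbb Ek_i. \tag{8}$$

**Samples with many queries.** With $\Pi'$ in place of $\Pi$, the variable $W_i$ is conditionally a sum of $m$ independent signs with coefficients in $[-1,1]$. By Hoeffding's inequality it exceeds $R$ with probability at most $e^{-L}$. By (4), the true $W_i$ exceeds $R$ with probability at most $\nu$. Thus

$$\mathbb E[W_i\mathbf 1(k_i>R)]\le R\,\mathbb P(k_i>R)+m\nu\le\mathbb Ek_i+m\nu. \tag{9}$$

Adding (8) and (9) and summing over $i$ gives $\sum_i(\mathbb EW_i-m\nu)\le17N$. Lemma 6 proves the first claim.

For the second claim take $R=K$. Condition (1) holds for the stated $M$, and $k_i\le R$ always. Then (8) and Lemma 6 suffice. □

## F PROOF OF THEOREM 3: MATCHING UPPER BOUNDS

**Privacy.** Fix $\bar w^{(t-1)}$ and replace one loss. With local steps, one of the averaged points moves inside a ball of radius $\rho_{t-1}$. So $u^{(t)}$ moves by at most $2\rho_{t-1}/(4\Lambda)=\rho_t/\Lambda$.

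With one pass, the two trajectories separate by at most $2\eta_tG$ at the replaced sample. By Lemma 1(iii) they separate no further, so again $u^{(t)}$ moves by at most $\rho_t/\Lambda$.

Lemma 1(i) with $a=\Gamma/\Lambda$ gives a privacy parameter of at most $\epsilon/8+\epsilon/\sqrt2\le\epsilon$.

**Accuracy.** Set $u^{(0)}=w^*$. By Lemma 1(iv), with probability at least $2/3$ we have $\|\bar w^{(t)}-u^{(t)}\|\le\rho_t$ for all $0\le t\le T$. Assume this event.

In both options, $u^{(t)}$ is an average of points $y_k$, each associated with a loss $f_k$, and

$$\operatorname{avg}_k\big(f_k(y_k)-f_k(u^{(t-1)})\big)\le\gamma. \tag{10}$$

For local steps this follows from Lemma 1(ii), because $u^{(t-1)}$ lies in the ball. For one pass, convexity gives

$$2\eta_t\big(f_k(y_k)-f_k(u^{(t-1)})\big)\le\|y_k-u^{(t-1)}\|^2-\|y_{k+1}-u^{(t-1)}\|^2+\eta_t^2G^2 .$$

Telescoping bounds the left side of (10) by $\rho_{t-1}^2/(2\eta_tn_t)+\eta_tG^2/2\le\gamma$.

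Convexity of $F$, inequality (10) and two uses of Assumption 1 give $F(u^{(t)})\le F(u^{(t-1)})+3\gamma$. Finally, smoothness implies $\|\nabla F(u)\|^2\le2\beta(F(u)-F(w^*))$, and hence

$$F(\bar w^{(T)})-F(w^*)\le2\big(F(u^{(T)})-F(w^*)\big)+\beta\rho_T^2\le(6T+1)\gamma .$$

**Cost.** Local steps use $\lceil4\Lambda\rceil TK$ queries. For one pass,

$$n_t\le1+\rho_{t-1}^2\Big(\frac\beta{2\gamma}+\frac{G^2}{\gamma^2}\Big)+\frac{4G\Lambda\rho_{t-1}}\gamma ,$$

and summing over $t$ gives $O(\kappa+H^2+H\Lambda)$. □
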